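# Global jump filters and quasi-likelihood analysis for volatility beyond finite activity

Claude

*Autonomous unpublished manuscript*

*Summary.* Inatsugu and Yoshida proved that quasi-maximum likelihood and quasi-Bayesian estimators built on a global jump filter are efficient, with convergence of all moments, when the response and the covariate have finitely many jumps. We remove both finiteness assumptions by tapering the filter and compensating for the discarded increments. Efficiency and moment convergence then hold up to a sharp boundary at jump activity one. Discarding a fixed proportion of the data gives a centered limit theorem at rate $\sqrt n$ for summable jumps, and the minimax rate $n^{-(1-r/2)}$ for every activity $r\in[1,2)$ simultaneously. We also show that no estimator that is efficient under finite activity can be $\sqrt n$-consistent under all summable jumps.

## 1 Introduction

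Let an $\mathsf m$-dimensional process $Y$ on a stochastic basis $(\Omega,\mathcal F,\mathbf F,P)$ be given by
$$Y_t=Y_0+\int_0^tb_s\,ds+\int_0^t\sigma(X_s,\theta^*)\,dw_s+J_t,\qquad t\in[0,T].\tag{1.1}$$
Here $w$ is a multi-dimensional $\mathbf F$-Wiener process, $X$ is a $\mathsf d$-dimensional covariate, and $\theta^*$ lies in a bounded open set $\Theta\subset\mathbb R^{\mathsf p}$. The drift $b$ and the jump part $J$ are unobserved. The task is to estimate $\theta^*$ from the values of $(X,Y)$ at the times $t_j=jh$, $h=T/n$, as $n\to\infty$.

Without jumps, asymptotic mixed normality of the quasi-maximum likelihood estimator (QMLE) is due to Genon-Catalot and Jacod [7]. Uchida and Yoshida [19] added the quasi-Bayesian estimator (QBE) and convergence of moments, using the quasi-likelihood analysis of [21]. Jumps are traditionally removed by a deterministic threshold [18]. The global filter of Inatsugu and Yoshida [10] instead removes the $k_n$ largest increments. Their main theorem [10, Theorem 3.13] gives efficiency and moment convergence for $k_n\asymp n^\delta$, $\delta<1/2$, if the numbers of jumps of $X$ and $Y$ have moments of all orders. For $k_n\sim\alpha n$ they obtain rates slower than $n^{-1/2}$, using a pilot estimator of the spot volatility. Their sequel [11] treats integrated volatility. Eguchi and Masuda [6] obtain rate $\sqrt n$ and efficiency by density-power tapering, and they also allow spikes in $X$ and $Y$. Finite activity is assumed in all of [6, 10, 11].

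Infinite activity is better understood for integrated or constant volatility. Truncated realized variance is efficient for activity $r<1$, and has rate $n^{-(1-r/2)+\epsilon}$ for $r\ge1$ [12, 13]. Aït-Sahalia and Jacod [1] treat constant volatility with Lévy jumps by bounded or slowly truncated estimating functions. For $r>1$, the minimax rate over Lévy processes is $(n\log n)^{-(1-r/2)}$ [13]. Efficiency beyond $r=1$ is possible when the small jumps are stable-like [4, 15]. We assume no such structure.

We measure the jumps by one sequence $\lambda_n$, an effective number of spoiled increments. The covariate may be any semimartingale with suitable moments, and $J$ need not be adapted. The results are the following.

1. The errors of the QMLE and the QBE are of order $n^{-1/2}+(n/k_n)^\epsilon\lambda_n/n$ in every $L^p$ (Theorem 3.1).
2. If the second term is negligible, both estimators are asymptotically mixed normal and all moments converge. They are efficient if $k_n/n\to0$ (Theorem 3.4). This covers the setting of [10], all summable jumps, and some jumps of infinite variation.
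3. Neither the rate for $k_n\asymp n$ nor the range of efficiency can be improved, already in the model $Y=\sqrt\theta\,w+J$ (Theorems 5.1 and 5.2).

Several devices are borrowed. The contrast has the form of the local likelihood of Hjort and Jones [9] and Loader [16]. Smooth truncation appears in [2], and bounded test functions on the scale $\sqrt h$ in [1]. Cancellation by parity is familiar from [3]. The jump-free continuation of $X$ in Section 2.4 comes from [10].

Section 2 defines the filter and proves the filtering lemmas. Section 3 contains the main theorems, and also extends the theorem of [10] to infinite activity for the unmodified estimators. Section 4 combines fixed and moving thresholds. Section 5 gives the lower bounds.

## 2 Compensated global filter

### 2.1 Quasi-likelihood function

Put $S=\sigma\sigma^\star$, $I_j=(t_{j-1},t_j]$, $\Delta_jV=V_{t_j}-V_{t_{j-1}}$ and $E_{j-1}=E[\,\cdot\,|\mathcal F_{t_{j-1}}]$. Let
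$$U_j=h^{-1/2}\Delta_jY,\quad W_j=h^{-1/2}\Delta_jw,\quad \sigma_j=\sigma(X_{t_{j-1}},\theta^*),\quad Z_j=\sigma_jW_j,\quad S_j(\theta)=S(X_{t_{j-1}},\theta).$$
The density of $N(0,S)$ is denoted by $\phi(\cdot\,;S)$.

Fix a smooth even function $\psi:\mathbb R^{\mathsf m}\to[0,1]$ that equals $1$ for $|y|\le1/2$ and $0$ for $|y|\ge1$. Let $\hat\tau_n$ be the $k_n$-th largest of $|U_1|,\dots,|U_n|$, and let $\hat s_n=1/\hat\tau_n$ (with $\hat s_n=1$ if $\hat\tau_n=0$). Define
$$\ell_j(y,\theta,s)=\psi(sy)\log\phi(y;S_j(\theta))-\int\psi(sz)\phi(z;S_j(\theta))\,dz,\qquad \mathbb H_n(\theta)=\sum_{j=1}^n\ell_j(U_j,\theta,\hat s_n).$$
The $k_n$ largest increments receive weight zero. The integral compensates for the filtering at every threshold, so no pilot estimator is needed.

The QMLE $\hat\theta^M_n$ is a measurable maximizer of $\mathbb H_n$ on $\bar\Theta$. The QBE is
$$\hat\theta_n^B=\int_\Theta\theta\,e^{\mathbb H_n(\theta)}\varpi(\theta)d\theta\Big/\int_\Theta e^{\mathbb H_n(\theta)}\varpi(\theta)d\theta,$$
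where $\varpi$ is continuous, bounded, and bounded away from zero.

### 2.2 Assumptions

Let $L^{\infty-}=\bigcap_pL^p$. We write $V_n=O_M(c_n)$ if $\|V_n\|_p=O(c_n)$ for every $p\geq1$, and define $o_M$ likewise. A bound containing $n^{0+}$ holds with $n^\epsilon$ for every $\epsilon>0$. Thus the maximum of $n$ variables that are uniformly bounded in each $L^p$ is $O_M(n^{0+})$. The symbol $\Omega_n$ denotes events with $P[\Omega_n^c]=O(n^{-q})$ for every $q$; we shrink them finitely many times. The positive constants $a,c,C$ may change from line to line.

As in [10], $\Theta$ is assumed to admit Sobolev's inequality: $\sup_\Theta|f|^p\le C_p\int_\Theta(|f|^p+|\partial_\theta f|^p)d\theta$ for $p>\mathsf p$.

Let $\mathcal S$ be the class of semimartingales $V_0+A+M$, with $A$ adapted and of finite variation, $M$ a martingale and $A_0=M_0=0$, such that $V_0$, $M_T$ and the total variation of $A$ belong to $L^{\infty-}$.

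**[G1]**

(i) $X=\tilde X+J^X$, where $\tilde X\in\mathcal S$ and $J^X$ is an adapted step process whose number of jumps $N^X$ is in $L^{\infty-}$.

(ii) $b$ is progressively measurable and $\int_0^T|b_t|^2dt\in L^{\infty-}$.

(iii) $\sigma$ is continuous on $\mathbb R^{\mathsf d}\times\bar\Theta$. On $\mathbb R^{\mathsf d}\times\Theta$, the derivatives $\partial_x^k\partial_\theta^i\sigma$ $(k\le2,\ i\le3)$ are continuous and of polynomial growth in $x$, uniformly in $\theta$. Moreover, $\sup_t\|K(X_t)\|_p<\infty$ for every $p$, where
$$K(x)=1+|x|+\sup_\theta|S(x,\theta)^{-1}|.$$

We abbreviate $K_j=K(X_{t_{j-1}})$.

Call a square-integrable $\mathcal F_{t_j}$-measurable vector $\xi$ *neutral* if $E_{j-1}[\xi H(W_j)]=0$ for every odd polynomial $H$. By Hermite expansion, this identity extends to odd $\mathcal F_{t_{j-1}}$-measurable random functions $H$ with $H(W_j)\in L^2$.

The next condition, in which $\lambda_n\ge1$, is the only one on $J$. It allows $J$ to depend on $n$.

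**[G2]** For each $n$, $h^{-1/2}\Delta_jJ=\xi_j+e_j$ with $\xi_j$ neutral and $e_j$ arbitrary, and for every $a\ge0$,
$$\sum_{j=1}^nK_j^a\big(E_{j-1}|\xi_j|^2+|e_j|\wedge1\big)=O_M(\lambda_n).$$

Let $\mathcal K_t(\theta)$ be the Kullback–Leibler divergence $\mathrm{KL}\big(N(0,S(X_t,\theta^*))\,\|\,N(0,S(X_t,\theta))\big)$. The key index is
$$\chi_0=\inf_{\theta\ne\theta^*}\frac{1}{T|\theta-\theta^*|^2}\int_0^T\mathcal K_t(\theta)\,dt .$$

**[G3]** $\chi_0^{-1}\in L^{\infty-}$.

**[G4]** $\alpha_n:=k_n/n\to\alpha\in[0,1)$, and $\lambda_n=O(k_nn^{-\gamma})$ for some $\gamma>0$.

**Remark 2.1.** The hypotheses of [10, Theorem 3.13] imply these conditions. The bound on $K(X_t)$ follows by applying Sobolev's inequality to $(S+\epsilon I)^{-1}$ and letting $\epsilon\downarrow0$. Condition [G2] holds with $\xi_j=0$ and $\lambda_n=n^\epsilon$ for any $\epsilon>0$, so [G4] holds for $k_n\asymp n^\delta$. Condition [G3] is their [F3].

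### 2.3 Admissible jumps

We use three inequalities from [5]. Let $\eta_j\ge0$, let $d_j$ be martingale differences, and let $p\ge1$. Then
$$\Big\|\sum E_{j-1}\eta_j\Big\|_p\le C_p\Big\|\sum\eta_j\Big\|_p,\qquad \Big\|\sum d_j\Big\|_{2p}^2\asymp\Big\|\sum|d_j|^2\Big\|_p.\tag{2.1}$$
If $\eta_j$ is $\mathcal F_{t_j}$-measurable, then also
$$\Big\|\sum\eta_j\Big\|_p\le C_p\Big(\Big\|\sum E_{j-1}\eta_j\Big\|_p+\big\|\max_j\eta_j\big\|_p\Big).\tag{2.2}$$
The last is the conditional square function inequality for $\pm\eta_j^{1/2}$ with independent random signs.

For a càdlàg adapted process $V$, put
$$V_j^*=\sup_{t\in I_j}|V_t-V_{t_{j-1}}|,\qquad \iota_j(V)=h^{-1/2}\int_{I_j}(V_t-V_{t_{j-1}})\otimes dw_t.$$

**Lemma 2.2.**

(i) *For a martingale $V$ with $V_0=0$,*
$$\Big\|\sum|\iota_j(V)|^2\Big\|_p\le C_p\Big\|\sum(V_j^*)^2\Big\|_p\le C_p'\|V_T\|_{2p}^2 .$$
*For $V\in\mathcal S$, $\sum(V_j^*)^2=O_M(1)$.*

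(ii) *Let $N$ be a square-integrable martingale orthogonal to $w$. Then $1$, $\iota_j(w)$, $\Delta_jN$ and $\iota_j(N)$ are neutral. So are their square-integrable linear combinations with $\mathcal F_{t_{j-1}}$-measurable coefficients.*

*Proof.* (i) The first inequality follows from (2.1) and the Burkholder–Davis–Gundy inequality for $\sum\iota_j(V)$. For the second, use (2.2), Doob's inequalities (in particular $E_{j-1}(V_j^*)^2\le4E_{j-1}|\Delta_jV|^2$), and (2.1). Finally, $\sum A_j^*$ is at most the total variation of $A$.

(ii) The variables $1$ and $\iota_j(w)$ are invariant under a change of sign of the Brownian increments. For an odd polynomial $H$ we have $H(W_j)=\int_{I_j}G_t\cdot dw_t$, where each $G_t$ is a constant plus a stochastic integral with respect to $w$. Orthogonality gives $E_{j-1}[H(W_j)\Delta_jN]=0$ and
$$E_{j-1}[H(W_j)\iota_j(N)]=h^{-1/2}\int_{I_j}E_{j-1}[(N_t-N_{t_{j-1}})\otimes G_t]\,dt=0.\qquad\square$$

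**Proposition 2.3.** *Suppose $\sup_tK(X_t)\in L^{\infty-}$. Then [G2] holds in each of the following cases.*

(a) *The number of $j$ with $\Delta_jJ\ne0$ is $O_M(\lambda_n)$.*

(b) *$J$ is the sum of its jumps and $\sum_t|\Delta J_t|^r\wedge1\in L^{\infty-}$, where $0<r\le1$. Here some $\lambda_n=o(n^{r/2})$ works.*

(c) *$J$ is an Itô semimartingale without continuous martingale part. Its drift $\beta_t$ (for truncation at $1$) and its jump compensator $\nu_t(dx)dt$ satisfy*
$$\Xi:=\int_0^T\Big(|\beta_t|+\int(|x|^r\wedge1)\,\nu_t(dx)\Big)dt\in L^{\infty-},$$
*where $1\le r<2$. Here $\lambda_n=n^{r/2}$.*

(d) *$J=\int V_{t-}dL_t$, where $V\in\mathcal S$ and $L$ is an $\mathbf F$-Lévy process without Gaussian part. Its Lévy measure satisfies $\bar\nu(x):=\nu(|y|\ge x)=O(g(x))$, where $xg(x)\to0$ as $x\downarrow0$. Here*
$$\lambda_n=\sqrt n\sup_{x\le\sqrt h}xg(x)+(\log n)^2=o(\sqrt n).$$

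*Under [G1] alone, the same holds with $\lambda_nn^\epsilon$ in place of $\lambda_n$, for any $\epsilon>0$.*

*Proof.* We take $\max_jK_j^a$ out of the sum, so it suffices to treat $a=0$. Case (a) is immediate with $\xi_j=0$.

(b) Take $\xi_j=0$. Then $\sum_j|e_j|\wedge1\le h^{-r/2}\sum_t|\Delta J_t|^r\wedge h^{r/2}$, which is $o_M(n^{r/2})$ by dominated convergence. Let $\lambda_n$ be $1$ plus the $L^{p_n}$-norm of this bound, with $p_n\to\infty$ slowly.

(c) Let $N$ be the compensated sum of the jumps of size at most $\sqrt h$, and let $\xi_j=h^{-1/2}\Delta_jN$. Since $h^{-1}\operatorname{Tr}\langle N\rangle_T\le h^{-r/2}\Xi$, (2.1) bounds the $\xi$-term. The number of intervals containing a larger jump is $O_M(n^{r/2})$ by (2.1) and (2.2). The remaining drift contributes at most
$$h^{-1/2}\int_0^T\Big(|\beta_t|+\int_{\sqrt h<|x|\le1}|x|\,\nu_t(dx)\Big)dt\le h^{-r/2}\Xi .$$

(d) Write $L_t=d_nt+L_t'+L_t''$. Here $L'$ is the compensated sum of the jumps of size at most $\sqrt h$, and $L''$ is the sum of the others. Since $\bar\nu(x)=O(1/x)$, we have $|d_n|=O(\log n)$. Take
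$$\xi_j=h^{-1/2}\int_{I_j}V_{t-}dL_t'+h^{1/2}V_{t_{j-1}}d_n .$$
Then $\sum E_{j-1}|\xi_j|^2=O_M\big(n\int_0^{\sqrt h}x\bar\nu(x)dx+|d_n|^2\big)=O_M(\lambda_n)$. The number of jumps of $L''$ is Poisson with mean $O(\lambda_n)$. The remaining drift contributes at most $h^{1/2}|d_n|\sum V_j^*$, which is $O_M(\log n)$ by Lemma 2.2 and the Cauchy–Schwarz inequality. $\square$

### 2.4 Filtering lemmas

Conditions [G1], [G2] and [G4] are in force in this subsection. Define
$$R_j=h^{-1/2}\int_{I_j}b_t\,dt+h^{-1/2}\int_{I_j}\big\{\sigma(X_{t_{j-1}}+\tilde X_t-\tilde X_{t_{j-1}},\theta^*)-\sigma_j\big\}dw_t .$$
By locality of stochastic integrals,
$$U_j=Z_j+R_j+\xi_j+e_j',\qquad e_j'=e_j\ \text{ for all but at most }N^X\text{ indices}.\tag{2.3}$$

**Lemma 2.4.** *One can write $R_j=R_j^{(1)}+R_j^{(2)}+R_j^{(3)}$, where $R_j^{(1)}$ is neutral, $|R_j^{(2)}|\le CK_j^a\varrho_j$, and*
$$\sum|R_j^{(1)}|^2=O_M(n^{0+}),\qquad\sum\varrho_j^2=o_M(1),\qquad\sum|R_j^{(3)}|=O_M(n^{0+}).$$
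*In particular $\sum|R_j|^2=O_M(n^{0+})$.*

*Proof.* Write $\tilde X=\tilde X_0+A+M$. The Kunita–Watanabe decomposition gives $M=v\cdot w+N$ with $N$ orthogonal to $w$. Since $\int_0^T|v_t|^2dt\le\operatorname{Tr}\langle M\rangle_T$, both this integral and $N_T$ are in $L^{\infty-}$.

On $I_j$, let $\bar b$ and $\bar v$ equal the averages of $b$ and $v$ over $I_{j-1}$, and let them vanish on $I_1$. This averaging is a contraction of $L^2[0,T]$ that converges strongly to the identity. By dominated convergence,
$$\int_0^T\big(|b_t-\bar b_t|^2+|v_t-\bar v_t|^2\big)dt=o_M(1).$$
With $\dot\sigma_j=\partial_x\sigma(X_{t_{j-1}},\theta^*)$, set
$$R_j^{(1)}=h^{1/2}\bar b_{t_j}+\dot\sigma_j[\iota_j(\bar v\cdot w+N)],\qquad R_j^{(2)}=h^{-1/2}\int_{I_j}(b_t-\bar b_t)dt+\dot\sigma_j[\iota_j((v-\bar v)\cdot w)].$$
The values of $\bar b$ and $\bar v$ on $I_j$ are $\mathcal F_{t_{j-1}}$-measurable. The claims on these two terms therefore follow from Lemma 2.2, with
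$$\varrho_j^2=\int_{I_j}|b_t-\bar b_t|^2dt+|\iota_j((v-\bar v)\cdot w)|^2.$$

What remains has the form $R_j^{(3)}=h^{-1/2}\int_{I_j}\rho_t\,dw_t$. Taylor's formula gives
$$\sup_{I_j}|\rho_t|\le\bar\rho_j:=CK_j^a(1+\tilde X_j^*)^a\big(A_j^*+(\tilde X_j^*)^2\big).$$
The $\bar\rho_j$ are uniformly bounded in each $L^p$, and $\sum\bar\rho_j=O_M(n^{0+})$ by Lemma 2.2. The Burkholder–Davis–Gundy inequality yields $\|R_j^{(3)}\|_p\le C_p$ and $E_{j-1}|R_j^{(3)}|\le CE_{j-1}\bar\rho_j$. Now apply (2.2) and (2.1). $\square$

**Lemma 2.5.** *Let $F_j$ be $\mathcal F_{t_{j-1}}$-measurable random functions on $\mathbb R^{\mathsf m}$ that are even and of class $C^2$.*

(i) *If $|\partial^kF_j(y)|\le K_j^a(1+|y|)^a$ for $k=1,2$, then $\sum\{F_j(Z_j+R_j)-F_j(Z_j)\}=o_M(\sqrt n)$.*

(ii) *If $|\partial^kF_j|\le K_j^a$ for $k=0,1,2$, then $\sum\{F_j(U_j)-F_j(Z_j+R_j)\}=O_M(\lambda_n+n^{0+})$.*

*For given $a$, both estimates are uniform in the family $(F_j)$.*

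*Proof.* (i) By Lemma 2.4, the second-order Taylor remainders sum to $O_M(n^{0+})$. So do the terms $\partial F_j(Z_j)[R_j^{(3)}]$. Since $\partial F_j(Z_j)$ is odd in $W_j$, the terms $\partial F_j(Z_j)[R_j^{(1)}]$ are martingale differences, and their sum is $O_M(n^{0+})$ by (2.1). Finally,
$$\sum\big|\partial F_j(Z_j)[R_j^{(2)}]\big|\le C\Big(\sum K_j^{a}(1+|Z_j|)^{a}\Big)^{1/2}\Big(\sum\varrho_j^2\Big)^{1/2}=o_M(\sqrt n).$$

(ii) Dropping $e_j'$ from $U_j$ changes the sum by at most $2\sum K_j^a(|e_j'|\wedge1)=O_M(\lambda_n+n^{0+})$. Put $\eta_j=F_j(Z_j+R_j+\xi_j)-F_j(Z_j+R_j)$. Then
$$|\eta_j|\le2K_j^a(|\xi_j|\wedge1),\qquad\big|\eta_j-\partial F_j(Z_j)[\xi_j]\big|\le K_j^a(|R_j|^2+|\xi_j|^2).$$
The second bound, neutrality of $\xi_j$ and (2.1) give $\sum|E_{j-1}\eta_j|=O_M(\lambda_n+n^{0+})$. The first bound, (2.1) and (2.2) give $\sum(\eta_j-E_{j-1}\eta_j)=O_M((\lambda_n+n^{0+})^{1/2})$. $\square$

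We next record a Riemann sum limit. Let $G$ be continuous on the open set $\{K<\infty\}$, with $|G|\le CK^a$. Since $X$ is càdlàg, almost everywhere convergence in $(t,\omega)$ and uniform integrability give
$$\frac1n\sum_{t_j\le t}G(X_{t_{j-1}})\to\frac1T\int_0^tG(X_u)\,du\quad\text{in }L^1.\tag{2.4}$$

Let $\phi_t=\phi(\cdot\,;S(X_t,\theta^*))$. Put $s_0=0$, and for $\alpha\in(0,1)$ define the random variable $s_\alpha>0$ by
$$\frac1T\int_0^T\int_{|y|>1/s_\alpha}\phi_t(y)\,dy\,dt=\alpha .$$

**Lemma 2.6.** *We have $\hat s_n1_{\Omega_n}=O_M(1)$, and $\hat\tau_n1_{\Omega_n}=O_M(\alpha_n^{-\epsilon})$ for every $\epsilon>0$. Moreover, $\hat s_n\to s_\alpha$ in probability.*

*Proof.* Let $Q_n=\sum|U_j-Z_j|^2\wedge1$. By (2.2), (2.3), Lemma 2.4 and [G4],
$$Q_n=O_M(\lambda_n+n^{0+})=O_M(k_nn^{-\gamma/2}).$$
We may therefore assume $Q_n\le k_n/2$ on $\Omega_n$. Then at least $k_n/2$ indices satisfy $|Z_j|\ge\hat\tau_n-1$. Hence, for every $q\geq1$,
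$$\hat\tau_n\le1+\Big(\frac{2}{\alpha_nn}\sum|Z_j|^q\Big)^{1/q},$$
which gives the bound on $\hat\tau_n$.

Let $\eta=(1-\alpha)/5$ and $\bar K=n^{-1}\sum K_j$. Choose $c\in(0,1)$ such that the ball of radius $c$ has $N(0,I_{\mathsf m})$-probability less than $\eta$. Put $\rho=\frac c2(\eta/\bar K)^{1/2}$. On a suitable $\Omega_n$, each of the index sets
$$\{j:|S_j(\theta^*)^{-1/2}Z_j|\le c\},\qquad\{j:K_j>\bar K/\eta\},\qquad\{j:|U_j-Z_j|>\rho\}$$
has at most $\eta n$ elements. For the first set this is Hoeffding's inequality for i.i.d. variables, and for the second it is Markov's inequality. The third has at most $Q_n/\rho^2=O_M(n^{1-\gamma/2})$ elements. Outside these sets, $|Z_j|\ge2\rho$ and $|U_j|\ge\rho$. For large $n$, more than $4\eta n$ indices satisfy $|U_j|\le\hat\tau_n$. Thus $\hat\tau_n\ge\rho$ on $\Omega_n$, and $1/\rho=O_M(1)$.

Finally, let $f$ be bounded and Lipschitz. Then $n^{-1}\sum|f(U_j)-f(Z_j)|\le C(Q_n/n)^{1/2}\to0$ in probability. By (2.1) and (2.4), $n^{-1}\sum f(Z_j)\to T^{-1}\int_0^T\!\int f\phi_t\,dy\,dt$ in probability. So the empirical distribution of the $|U_j|$ converges in probability, and the limiting distribution function is continuous and strictly increasing on $[0,\infty)$. Its quantiles converge as well, and $\hat\tau_n\to\infty$ when $\alpha=0$. $\square$

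## 3 Quasi-likelihood analysis

### 3.1 Rate of convergence and polynomial type large deviation inequality

For $\theta^*+n^{-1/2}u\in\bar\Theta$, let $\mathbb Z_n(u)=\exp\{\mathbb H_n(\theta^*+n^{-1/2}u)-\mathbb H_n(\theta^*)\}$.

**Theorem 3.1.** *Assume [G1]–[G4]. Let $\epsilon>0$ and $\kappa_n=n^{-1/2}+\alpha_n^{-\epsilon}\lambda_n/n$. Then*
$$\hat\theta_n^{\mathsf A}-\theta^*=O_M(\kappa_n)\qquad(\mathsf A=M,B).$$
*If $\kappa_n=O(n^{-1/2})$, then for all $c_0\in(1,2)$ and $q>0$ there is a constant $C$ such that*
$$P\Big[\sup_{|u|\ge x}\mathbb Z_n(u)\ge e^{-x^{c_0}}\Big]\le Cx^{-q}\qquad(x>0,\ n\in\mathbb N).$$

### 3.2 Proof of Theorem 3.1

Let $\bar\ell_j(\theta,s)=E_{j-1}\ell_j(Z_j,\theta,s)$. Decompose
$$\mathbb H_n(\theta)=\bar{\mathbb H}_n(\theta)+D_n(\theta),\qquad\bar{\mathbb H}_n(\theta)=\sum\bar\ell_j(\theta,\hat s_n),\qquad D_n(\theta)=\sum_{i=0}^2D_n^{(i)}(\theta,\hat s_n).$$
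Here, with the arguments $(\theta,s)$ suppressed,
$$D^{(0)}_n=\sum\{\ell_j(Z_j)-\bar\ell_j\},\quad D^{(1)}_n=\sum\{\ell_j(Z_j+R_j)-\ell_j(Z_j)\},\quad D^{(2)}_n=\sum\{\ell_j(U_j)-\ell_j(Z_j+R_j)\}.$$
Write $|f|_{C^2}=\sum_{i\le2}\sup_\Theta|\partial_\theta^if|$. Treating separately a ball around $\theta^*$ and its complement, we have
$$|f(\theta)-f(\theta^*)|\le C|\theta-\theta^*|\sup_\Theta(|f|+|\partial_\theta f|).\tag{3.1}$$

**Lemma 3.2.** *The variables $|D_n^{(i)}(\cdot,\hat s_n)|_{C^2}1_{\Omega_n}$ for $i=0,1,2$ are, respectively,*
$$O_M(\sqrt n),\qquad o_M(\sqrt n),\qquad O_M(\alpha_n^{-\epsilon}\lambda_n+n^{0+}).$$

*Proof.* Let $k\le2$, $i\le3$ and $l\le1$. Direct differentiation, together with the fact that $\psi(sy)=0$ for $|y|\ge1/s$, gives
$$|\partial_y^k\partial_\theta^i\partial_s^l\ell_j(y,\theta,s)|\le CK_j^a(1+s)^a(1+|y|\wedge s^{-1})^a,\qquad|\partial_\theta^i\partial_s^l\bar\ell_j(\theta,s)|\le CK_j^a.\tag{3.2}$$
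The functions $\partial_\theta^i\partial_s^l\ell_j$ are even in $y$. Apply to them (2.1), Lemma 2.5(i) and Lemma 2.5(ii), followed by Sobolev's inequality in $\theta$. For deterministic $s$ we get
$$\big\||\partial_s^lD_n^{(i)}(\cdot,s)|_{C^2}\big\|_p\le\omega_i(s)^ac_{n,p}^{(i)}\qquad(l=0,1;\ i=0,1,2).$$
Here $\omega_0(s)=\omega_1(s)=1+s$ and $\omega_2(s)=s+1/s$. The numbers $c^{(i)}_{n,p}$ do not depend on $s$, and are $O(\sqrt n)$, $o(\sqrt n)$ and $O(\lambda_n+n^{0+})$, respectively.

For $u$ between $1$ and $s$ we have $\omega_i(u)\le2\omega_i(s)$. Hence, pathwise and for all $s$,
$$|D_n^{(i)}(\cdot,s)|_{C^2}\le|D_n^{(i)}(\cdot,1)|_{C^2}+(2\omega_i(s))^{a+2}\int_0^\infty\frac{|\partial_sD_n^{(i)}(\cdot,u)|_{C^2}}{\omega_i(u)^{a+2}}\,du .$$
Since $\int_0^\infty\omega_i^{-2}du<\infty$, the integral has $L^p$-norm at most $Cc_{n,p}^{(i)}$. We may now insert the anticipative value $s=\hat s_n$. Hölder's inequality and Lemma 2.6, with an arbitrarily small exponent, finish the proof. $\square$

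**Lemma 3.3.** *There are positive variables $\chi_n$ with $\chi_n^{-1}1_{\Omega_n}=O_M(1)$ such that, on $\Omega_n$,*
$$\bar{\mathbb H}_n(\theta)-\bar{\mathbb H}_n(\theta^*)\le-n\chi_n|\theta-\theta^*|^2\qquad(\theta\in\bar\Theta).$$

*Proof.* Let $f_\theta=\phi(\cdot\,;S_j(\theta))$, $f=f_{\theta^*}$ and $d=\log(f_\theta/f)$. Then
$$\bar\ell_j(\theta^*,s)-\bar\ell_j(\theta,s)=\int\psi(sy)f\,(e^d-1-d)\,dy\ge\frac12\int\psi(sy)(f\wedge f_\theta)\,d^2\,dy .$$
On the ball $|y|\le\rho:=\{2(1+s)K_j\}^{-1}$, we have $\psi(sy)=1$ and $f\wedge f_\theta\ge cK_j^{-a}$. Also $d(y)=d(0)-\frac12y^\star By$ with $B=S_j(\theta)^{-1}-S_j(\theta^*)^{-1}$. Scaling and the equivalence of norms on quadratic polynomials give $\int_{|y|\le\rho}d^2dy\ge c\rho^{\mathsf m+4}|B|^2$. Since $|S_j(\theta)-S_j(\theta^*)|\le CK_j^a|B|$, it follows that
$$\bar\ell_j(\theta^*,s)-\bar\ell_j(\theta,s)\ge c(1+s)^{-a}K_j^{-a}\,q(X_{t_{j-1}},\theta)^2|\theta-\theta^*|^2,\tag{3.3}$$
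where $q(x,\theta)=|S(x,\theta)-S(x,\theta^*)|/|\theta-\theta^*|$. By (3.1), uniformly in $\theta\ne\theta^*$,
$$q(x,\theta)\le CK(x)^a,\qquad|q(x,\theta)-q(x',\theta)|\le C(1+|x|+|x'|)^a(|x-x'|\wedge1).$$

The symmetrized Kullback–Leibler divergence between $N(0,S)$ and $N(0,S')$ is $\frac12\operatorname{Tr}[S^{-1}(S'-S)S'^{-1}(S'-S)]$. Therefore
$$\chi_0\le C\int_0^TK(X_t)^2q(X_t,\theta)^2dt\le C\Big(\int_0^TK(X_t)^adt\Big)^{1/2}\Big(\int_0^Tq(X_t,\theta)dt\Big)^{1/2}.$$
By [G3], the variable $\underline q=\inf_{\theta\ne\theta^*}T^{-1}\int_0^Tq(X_t,\theta)dt$ thus satisfies $1/\underline q\in L^{\infty-}$.

By the Cauchy–Schwarz inequality and Lemma 2.2,
$$\sup_{\theta\ne\theta^*}\Big|\frac1n\sum q(X_{t_{j-1}},\theta)-\frac1T\int_0^Tq(X_t,\theta)dt\Big|\le O_M(1)\Big(h\sum(\tilde X_j^*)^2+hN^X\Big)^{1/2}=O_M(n^{-1/2}).$$
So we may assume $n^{-1}\sum q(X_{t_{j-1}},\theta)\ge\underline q/2$ for all $\theta\neq\theta^*$ on $\Omega_n$. Sum (3.3) over $j$ and apply the Cauchy–Schwarz inequality again. This gives the claim with
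$$\chi_n=c(1+\hat s_n)^{-a}\,\underline q^2\Big/\Big(n^{-1}\sum K_j^a\Big).\qquad\square$$

*Proof of Theorem 3.1.* Put $B_n=1+C\big(n^{-1/2}|D_n|_{C^2}+n^{-1}\sum K_j^a\big)$. By Lemma 3.2, $B_n1_{\Omega_n}=O_M(\sqrt n\kappa_n)$. Note that $\partial_\theta\bar\ell_j(\theta^*,s)=0$. By (3.1), (3.2) and Lemma 3.3, on $\Omega_n$,
$$\log\mathbb Z_n(u)\le B_n|u|-\chi_n|u|^2\ \text{ for all }u,\qquad\log\mathbb Z_n(u)\ge-B_n|u|\ \text{ for }|u|\le c.\tag{3.4}$$

Write $\hat u_n^{\mathsf A}=\sqrt n(\hat\theta_n^{\mathsf A}-\theta^*)$. The upper bound gives $|\hat u_n^M|\le B_n/\chi_n$. The lower bound gives $\int\mathbb Z_n\,du\ge cB_n^{-\mathsf p}$, while
$$\int_{|u|>2B_n/\chi_n}|u|\,\mathbb Z_n(u)\,du\le\int|u|e^{-B_n|u|}du=CB_n^{-\mathsf p-1}.$$
Hence $|\hat u_n^B|\le2B_n/\chi_n+C$. The event $\Omega_n^c$ is negligible because $\Theta$ is bounded. This proves the rate.

For the last assertion, (3.4) shows that the event in question is contained in
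$$\Omega_n^c\cup\big(\Omega_n\cap\{B_n/\chi_n>x/2\text{ or }\chi_n\le2x^{c_0-2}\}\big).$$
It is empty unless $x\le\sqrt n\operatorname{diam}\Theta$. Markov's inequality completes the proof. $\square$

### 3.3 Limit theorem and convergence of moments

Let $\dot\ell_t(y)=\partial_\theta\log\phi(y;S(X_t,\theta))|_{\theta=\theta^*}$, and define
$$\Gamma(s)=\frac1T\int_0^T\!\!\int\psi(sy)\,\dot\ell_t(y)^{\otimes2}\phi_t(y)\,dy\,dt,\qquad\Sigma(s)=\frac1T\int_0^T\operatorname{Cov}_{y\sim\phi_t}\big[\psi(sy)\dot\ell_t(y)\big]dt .$$
Both are continuous in $s\ge0$. At $s=0$ both equal the Fisher information $\Gamma$ of [10], namely
$$\Gamma[u^{\otimes2}]=\frac1{2T}\int_0^T\operatorname{Tr}\big\{(S^{-1}\partial_\theta S[u])^2\big\}(X_t,\theta^*)\,dt.$$
We call an estimator efficient if it is asymptotically centered mixed normal at rate $\sqrt n$ with covariance $\Gamma^{-1}$. Let $\zeta\sim N(0,I_{\mathsf p})$ be independent of $\mathcal F$, on an extension of the space.

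**Theorem 3.4.** *Assume [G1]–[G4], and that $\alpha_n^{-\epsilon}\lambda_n=o(\sqrt n)$ for some $\epsilon>0$. Then, for $\mathsf A=M,B$,*
$$E\big[f\big(\sqrt n(\hat\theta_n^{\mathsf A}-\theta^*)\big)\Phi\big]\to E\big[f\big(\Gamma(s_\alpha)^{-1}\Sigma(s_\alpha)^{1/2}\zeta\big)\Phi\big]\tag{3.5}$$
*for every continuous $f$ of at most polynomial growth and every $\mathcal F$-measurable $\Phi\in\bigcup_{p>1}L^p$. If $\alpha=0$, the limit variable is $\Gamma^{-1/2}\zeta$.*

*Proof.* Put $\Delta_n(s)=n^{-1/2}\sum\partial_\theta\ell_j(Z_j,\theta^*,s)$. For fixed $s\ge0$, its summands are martingale differences with the following properties.

- Their conditional covariances, summed up to time $t$, converge by (2.4) to the integral defining $\Sigma(s)$ restricted to $[0,t]$.
- Their fourth moments sum to $O(1/n)$.
- They are conditionally uncorrelated with $\Delta_jw$, being even in $W_j$.
- They are conditionally uncorrelated with $\Delta_jN$ for every bounded martingale $N$ orthogonal to $w$, being stochastic integrals with respect to $w$.

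These are the hypotheses of Jacod's stable limit theorem [14, Theorem IX.7.28]. It gives $\Delta_n(s)\to\Sigma(s)^{1/2}\zeta$ stably.

Stability extends this convergence to finitely valued $\mathcal F$-measurable $s$. For $s,s'\le x$,
$$|\Delta_n(s)-\Delta_n(s')|^2\le|s-s'|\int_0^x|\partial_s\Delta_n(u)|^2du,$$
and the integral has bounded expectation by (2.1) and (3.2). Approximating $s_\alpha$ by finitely valued variables and using Lemma 2.6, we obtain
$$\Delta_n(\hat s_n)\to\Sigma(s_\alpha)^{1/2}\zeta\quad\text{stably}.\tag{3.6}$$

Next, $-\partial_\theta^2\bar\ell_j(\theta^*,s)=\int\psi(sy)\dot\ell_{t_{j-1}}^{\otimes2}\phi_{t_{j-1}}dy$. By (3.2) this is Lipschitz in $s$ with constant $CK_j^a$. Thus (2.4) and Lemma 2.6 give $-n^{-1}\partial_\theta^2\bar{\mathbb H}_n(\theta^*)\to\Gamma(s_\alpha)$ in probability. The limit is positive definite by Lemma 3.3. Taylor's formula, (3.2) and Lemma 3.2 now give, uniformly on compact sets,
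$$\log\mathbb Z_n(u)=\Delta_n(\hat s_n)[u]-\tfrac12\Gamma(s_\alpha)[u^{\otimes2}]+o_p(1).$$

In (3.4), both $B_n$ and $\chi_n^{-1}$ are tight. Hence the maximizer is tight, and the tails of the Bayesian integrals are uniformly small in probability. Consequently
$$\hat u_n^{\mathsf A}=\Gamma(s_\alpha)^{-1}\Delta_n(\hat s_n)+o_p(1)\qquad(\mathsf A=M,B).$$
Stable convergence follows from (3.6). Theorem 3.1 supplies the uniform integrability needed for (3.5). $\square$

In the setting of Proposition 2.3, the theorem applies to the following choices.

- With $k_n=\lceil n/\log n\rceil$, the estimators are efficient in case (b) for all $r<1$ at once.
- With $k_n=\lceil\alpha n\rceil$ and $0<\alpha<1$, (3.5) holds whenever $\lambda_n=o(\sqrt n)$. This includes case (b) with $r=1$, and case (d). The limiting covariance tends to $\Gamma^{-1}$ as $\alpha\downarrow0$.
- For any given $\lambda_n=o(\sqrt n)$, the choice $k_n=\lceil\sqrt n\lambda_n\rceil$ is efficient; take $\gamma=\epsilon=1/2$. In case (d) this choice depends only on $g$. For example, $g(x)=1/(x\log(e/x))$ allows infinite variation.

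### 3.4 The uncompensated filter

The contrast of [10, (3.1)] is defined for block-diagonal $\sigma$ as a sum over blocks. In each block, the indices with the largest values of $|\mathfrak S_j^{-1/2}\Delta_jY|$ are discarded. Their number is of exact order $n^\delta$, with $0<\delta<1/2$ and ties broken arbitrarily. The remaining indices contribute
$$-\tfrac12\Big\{q_n^{-1}\,U_j^\star S_j(\theta)^{-1}U_j\,1_{\{|\Delta_jY|<Cn^{-1/4}\}}+p_n^{-1}\log\det S_j(\theta)\Big\}.$$
The positive definite matrices $\mathfrak S_j$ and their inverses are uniformly bounded in each $L^p$, and $p_n,q_n=1+o(n^{-1/2})$.

**Proposition 3.5.** *Assume [G1] and [G3]. Let $J$ be the sum of its jumps, with $\Xi=\sum_t|\Delta J_t|^r\wedge1\in L^{\infty-}$, where $0<r<4\delta/(1+2\delta)$ for each block. Then the QMLE and the QBE of [10] satisfy (3.5) with limit $\Gamma^{-1/2}\zeta$.*

*Proof.* It suffices to show that, up to a constant, the contrast differs from $\sum\ell_j(Z_j+R_j,\theta,0)$ by a field whose $C^2$-norm is $o_M(\sqrt n)$ on $\Omega_n$. The preceding proofs then apply with $\hat s_n=0$ and with this difference in place of $D_n^{(2)}$.

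Work in one block and put $e_j=h^{-1/2}\Delta_jJ$. The maxima of $|U_j-e_j|$, $|Z_j+R_j|$, $K_j$ and $|\mathfrak S_j^{\pm1}|$ are $O_M(n^{0+})$. Since $r<1$, subadditivity gives
$$\sum(|e_j|\wedge x)^r\le h^{-r/2}\Xi\qquad(x\le h^{-1/2}).$$

For a small $\epsilon>0$, let $\tau=n^\epsilon(1\vee n^{1/2-\delta/r})$ and $\tau'=n^\epsilon\tau$. Then $\tau'=o(n^{1/4})$, because $r<4\delta$. Only $O_M(n^{\delta-r\epsilon})$ indices have $|e_j|>\tau$. Thus, on a suitable $\Omega_n$, some discarded index has $|e_j|\le\tau$. By the ranking, every retained index then has $|U_j|+|e_j|\le\tau'$, after shrinking $\Omega_n$. In particular the indicator in the contrast equals $1$.

The sum of $|e_j|+|e_j|^2$ over the retained indices is at most $2\tau'^{\,2-r}h^{-r/2}\Xi$. Accounting also for the discarded indices, the jumps of $J^X$ and the factors $p_n,q_n$, we bound the difference by
$$O_M\big(n^{0+}(n^\delta+\tau'^{\,2-r}n^{r/2})\big)+o_M(\sqrt n).$$
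This is $o_M(\sqrt n)$ for small $\epsilon$, because $r<1$ and $\delta(2-r)/r>1/2$. $\square$

## 4 Combining fixed and moving thresholds

One estimator can be efficient below the boundary and keep the rate of the fixed threshold above it. Let $\hat\theta_n'$ and $\hat\theta_n''$ be QMLEs or QBEs with $k_n=\lceil n/2\rceil$ and $k_n=\lceil n/\log n\rceil$, respectively. Take $l_n\to\infty$ with $l_n=O(\log n)$, and set
$$\check\theta_n=\begin{cases}\hat\theta_n''&\text{if }|\hat\theta_n''-\hat\theta_n'|\le l_n/\sqrt n,\\ \hat\theta_n'&\text{otherwise.}\end{cases}$$

**Theorem 4.1.** *Assume [G1]–[G3] with $\lambda_n=O(n^{1-\gamma})$ for some $\gamma>0$. Then*
$$\check\theta_n-\theta^*=O_M(l_n/\sqrt n+\lambda_n/n).$$
*If $\lambda_n=O(\sqrt n(\log n)^{-\eta})$ for some $\eta>0$, then $\check\theta_n$ satisfies (3.5) with limit $\Gamma^{-1/2}\zeta$.*

*Proof.* The first claim follows from $|\check\theta_n-\hat\theta_n'|\le l_n/\sqrt n$ and Theorem 3.1. Under the second hypothesis, both $\hat\theta_n'$ and $\hat\theta_n''$ have error $O_M(n^{-1/2})$. Hence so has $\check\theta_n$, and $P[\check\theta_n=\hat\theta_n'']\to1$. Apply Theorem 3.4 to $\hat\theta_n''$ with $\epsilon=\eta/2$. $\square$

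## 5 Lower bounds

In this section $T=1$, $\Theta=(1/2,3)$ and $Y=\sqrt\theta\,w+J$. Conditions [G1] and [G3] hold, and $\Gamma^{-1}=2\theta^2$.

### 5.1 The minimax rate

For $1\le r<2$, let $\mathcal J_r$ consist of the processes of Proposition 2.3(c), on any stochastic basis carrying $w$, that satisfy
$$|\beta_t|+\int(|x|^r\wedge1)\,\nu_t(dx)\le1\qquad\text{for all }t.$$

**Theorem 5.1.** *For $1\le r<2$ and $p\ge1$,*
$$\inf_{\tilde\theta_n}\ \sup_{\theta\in[1,2],\,J\in\mathcal J_r}\|\tilde\theta_n-\theta\|_p\asymp n^{-(1-r/2)},$$
*where the infimum is over all estimators. The QMLE and the QBE with $k_n=\lceil\alpha n\rceil$, $0<\alpha<1$, attain this rate for all $r$ simultaneously.*

The logarithmic gain available for Lévy jumps [13] is therefore lost when the jump compensator may depend on the past. The proof uses a discontinuous martingale with Gaussian marginals, in the spirit of [8].

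*Proof.* The upper bound is Theorem 3.1 with $\lambda_n=n^{r/2}$. Its proof is uniform here. Indeed, $K$ is constant, $R_j=0$, the constants in [G2] depend only on $r$ and the order of the moment, and both $\chi_0$ and the distance from $\theta$ to $\partial\Theta$ are bounded below.

For the lower bound, let $0<\epsilon\le1$ and $v(t)=t+2\epsilon(t-\frac12)^+$. Let $V$ start at $0$ and move as a standard Brownian motion on $[0,1]$, except at the points of an independent Poisson process of intensity $1_{\{t>1/2\}}\epsilon/v(t)$. At such a point $t$, with $V_{t-}=y$, draw an independent $\chi^2_2$ variable $G$. Put $\rho=(y^2+v(t)G)^{1/2}$, and move to $\pm\rho$ with probabilities $(1\pm y/\rho)/2$. Call this transition kernel $\Pi_t$. Given the past, a jump has mean $0$ and variance $2v(t)\le4$.

We claim that $V_t\sim N(0,v(t))$. Let $f_t$ be the density of this normal law. The law $f_t\Pi_t$ is symmetric, and its square is distributed as $v(t)\chi_3^2$. Its density is therefore $y^2f_t(y)/v(t)$. Since $f_t''=(y^2/v(t)-1)f_t/v(t)$, for $t>1/2$ we get
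$$\partial_tf_t=\tfrac12f_t''+\epsilon f_t''=\tfrac12f_t''+\frac\epsilon{v(t)}(f_t\Pi_t-f_t).$$
Thus $f_t$ solves
$$\mu_t=\phi(\cdot\,;t)+\int_{1/2}^t\frac\epsilon{v(u)}(\mu_u\Pi_u-\mu_u)*\phi(\cdot\,;t-u)\,du .$$
By Itô's formula, the law of $V_t$ solves the same equation. Gronwall's inequality in total variation proves the claim.

Concatenate $n$ independent copies of $V$, scaling time by $1/n$ and space by $n^{-1/2}$. The result is $w+J$, where $J$ is the sum of the jumps. Its sampled increments are i.i.d. $N(0,(1+\epsilon)/n)$. The jump intensity is at most $2\epsilon n$, so
$$\int x\,\nu_t(dx)=0,\qquad|\beta_t|=\Big|\int_{|x|>1}x\,\nu_t(dx)\Big|\le\int|x|^r\nu_t(dx)\le8\epsilon n^{1-r/2}.$$
For $\epsilon=n^{-(1-r/2)}/16$ we have $J\in\mathcal J_r$. The data have exactly the same law under $(1,J)$ and under $(1+\epsilon,0)$. Any estimator therefore has $L^1$-error at least $\epsilon/2$ under one of them. $\square$

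### 5.2 The range of efficiency

Let $\nu$ be a symmetric measure on $[-1,1]\setminus\{0\}$ with $\int|x|\,d\nu<\infty$. Write $P_{\theta,\nu}$ for the law of the data when $J$ is an independent Lévy process, equal to the sum of its jumps, with Lévy measure $\nu$.

**Theorem 5.2.** *Let $g:(0,1]\to(0,\infty)$ be non-increasing, with $\limsup_{x\downarrow0}xg(x)>0$. Suppose that*
$$\sqrt n(\tilde\theta_n-\theta)\to N(0,2\theta^2)\quad\text{in law under }P_{\theta,\nu}$$
*for every $\theta\in\Theta$ and every finitely supported $\nu$. Then there exist $\nu$ with $\int|x|\,d\nu=1$ and $\bar\nu=O(g)$, and a sequence $n_k\to\infty$, such that for almost every $\theta\in[1,2]$,*
$$\sqrt{n_k}(\tilde\theta_{n_k}-\theta)\to+\infty\quad\text{in }P_{\theta,\nu}\text{-probability}.$$

The proof combines the almost everywhere regularity argument of Le Cam and Bahadur [20, Chapter 8] with contiguous contaminations, as used in robust statistics [17].

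*Proof.* Let $\mathcal X$ be a sequence decreasing to $0$ on which $xg(x)\ge c_1>0$. Put $\nu^x=(\delta_x+\delta_{-x})/(2x)$. We first prove the following claim.

*Given a finitely supported $\nu_0$, $\eta\in(0,1)$ and $B>0$, there are arbitrarily small $x\in\mathcal X$, with $n$ arbitrarily large, such that*
$$\int_1^2P_{\theta,\nu_0+\eta\nu^x}\big[\sqrt n(\tilde\theta_n-\theta)\le B\big]d\theta\le\eta.\tag{5.1}$$

Fix $\Lambda>(B+1)/\eta$. Let $x\to0$ in $\mathcal X$, with $n=\lceil\Lambda^2/x^2\rceil$.

*Step 1: asymptotic linearity.* Let $d_n(\theta)$ be the bounded Lipschitz distance between $N(0,2\theta^2)$ and the law of $\sqrt n(\tilde\theta_n-\theta)$ under $P_{\theta,\nu_0}$. By translation and bounded convergence, $\int_1^2d_n(\theta+u/\sqrt n)d\theta\to0$ for each $u$. Pass to a subsequence along which, for almost every $\theta\in[1,2]$, we have $d_n(\theta+u/\sqrt n)\to0$ for all rational $u$. Fix such a $\theta$.

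Write the increments as $G_j+\Delta_jJ^0$, with $G_j$ i.i.d. $N(0,\theta/n)$, and put $V_n=\sqrt n(\sum G_j^2-\theta)$. For the pair $(G,J^0)$, the log-likelihood ratio of $\theta+u/\sqrt n$ to $\theta$ is $(uV_n-u^2/2)/(2\theta^2)+o_p(1)$. Let $(\mathsf T,\mathsf V)$ be any limit point in law of $(\sqrt n(\tilde\theta_n-\theta),V_n)$. Both marginals are $N(0,2\theta^2)$. Le Cam's third lemma gives
$$E\big[\mathsf T\exp\{(u\mathsf V-u^2/2)/(2\theta^2)\}\big]=u\qquad(u\in\mathbb Q).$$
Differentiating at $u=0$ yields $E[\mathsf T\mathsf V]=2\theta^2$, so $\mathsf T=\mathsf V$. Hence
$$\sqrt n\Big(\tilde\theta_n-\sum G_j^2\Big)\to0\quad\text{in probability}.\tag{5.2}$$

*Step 2: contamination.* Put $\pi=\eta/(nx)$, which tends to $0$. Replace $G_j$ by $G_j'=G_j+x\varepsilon_j$, where the independent variables $\varepsilon_j$ equal $\pm1$ with probability $\pi/2$ each, and $0$ otherwise. We have $n\pi^2\le\Lambda^{-2}$ and $nx^2\to\Lambda^2$. The likelihood ratio of $(G_j')$ to $(G_j)$ has second moment
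$$\big\{1+\pi^2(\cosh(nx^2/\theta)-1)\big\}^n=O(1).$$
By contiguity, (5.2) persists when $G_j$ is replaced by $G_j'$, both in the data and in the sum.

The variable $\sqrt n(\sum G_j'^2-\theta)$ has mean $\eta\sqrt n\,x\to\eta\Lambda$. Its variance is at most $2\theta^2+4\theta\pi nx^2+\pi(nx^2)^2$, which tends to $2\theta^2\le8$. Coupling Bernoulli with Poisson variables shows that $(x\varepsilon_j)_j$ is within total variation distance $n\pi^2$ of the increments of a compound Poisson process with Lévy measure $\eta\nu^x$. By Chebyshev's inequality,
$$\limsup P_{\theta,\nu_0+\eta\nu^x}\big[\sqrt n(\tilde\theta_n-\theta)\le B\big]\le\frac8{(\eta\Lambda-B-1)^2}+\frac1{\Lambda^2}.$$
The reverse Fatou lemma and a large $\Lambda$ give (5.1).

*Step 3: iteration.* Start from $\nu_0=0$ and $n_0=1$. Apply the claim to $\nu_{k-1}$ with $\eta=2^{-k}$ and $B=k$. This gives $n_k>n_{k-1}$, decreasing points $x_k\le4^{-k}/n_{k-1}$, and measures $\nu_k=\nu_{k-1}+2^{-k}\nu^{x_k}$. Let $\nu=\lim\nu_k$. Then $\int|x|\,d\nu=1$ and
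$$\bar\nu(x)=\sum_{x_k\ge x}2^{-k}/x_k\le g(x)/c_1 .$$

Passing from $\nu_k$ to $\nu$ adds an independent shift to the vector of $n_k$ increments. Its expected squared length is $\sum_{l>k}2^{-l}x_l\le4^{-k}/n_k$. The Gaussian part has variance at least $1/n_k$ in each coordinate, so the law of the data changes by at most $2^{-k}$ in total variation. Therefore
$$\int_1^2P_{\theta,\nu}\big[\sqrt{n_k}(\tilde\theta_{n_k}-\theta)\le k\big]d\theta\le2^{1-k}.$$
These bounds are summable, so the integrands tend to $0$ for almost every $\theta$. $\square$

**Corollary 5.3.** *Let $g$ be positive and non-increasing on $(0,1]$. An estimator that is efficient for all $\theta$, and all Lévy processes $J$ without Gaussian part satisfying $\bar\nu=O(g)$, exists if and only if $xg(x)\to0$ as $x\downarrow0$. When one exists, the compensated global filter provides one, with convergence of all moments.*

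*Proof.* Necessity is Theorem 5.2. For sufficiency, use Proposition 2.3(d) and Theorem 3.4 with $k_n=\lceil\sqrt n\lambda_n\rceil$. $\square$

## 6 Further topics

Theorem 5.2 explains the two losses at activity one. An estimator that is $\sqrt n$-consistent for all summable jumps must give up some efficiency, as the fixed threshold does. An efficient estimator must lose some diverging factor in the rate, such as $l_n$ in Theorem 4.1.

The lower bounds concern the scale model, so they show that the general theorems are sharp. They do not exclude faster rates in particular regression models or for structured jumps. Our proofs for $k_n\gtrsim\sqrt n$ use the smoothness of $\psi$; a hard cut-off in that range is not treated here. The finite-sample choice of $k_n$ also remains to be studied.
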